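# Copula Structure Analysis of Regularly Varying Elliptical Tails without Second-Order Conditions

Claude

*Autonomous unpublished manuscript*

## Summary

Klüppelberg and Kuhn (2006) estimate the correlation matrix of an elliptical copula from the $k$ largest of $n$ observations in each component. Their limit theorem needs a second-order condition and a bound on the growth of $k$, which can force $k=o(\log^2 n)$. We remove both requirements. Suppose that the dimension is fixed and at least three, the correlation matrix is positive definite, and the generating variable is regularly varying. We construct an estimator from the $k$ largest ranks that is asymptotically normal at rate $\sqrt k$, without asymptotic bias, for every sequence $k\to\infty$ with $k/n\to0$. The copula has to agree with an elliptical one only in the upper tail. The limiting covariance matrix is nonsingular and can be estimated consistently, which yields $\chi^2$-tests for regular structure models. No estimator based on these ranks has a better minimax rate. In dimension two the results hold apart from two parameter values.

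**Keywords:** bias, copula structure analysis, elliptical copula, ranks, regular variation, second-order condition, tail copula.

## 1 Introduction

Copula structure analysis explains the dependence in a random vector through a low-dimensional model $\mathbf R=\mathbf R(\vartheta)$ for the correlation matrix of an elliptical copula. When joint extremes are of interest, $\mathbf R$ should be estimated from the extreme observations. The main result of Klüppelberg and Kuhn (2006, Theorem 4.16) does this for a generating variable that is regularly varying with index $-\alpha$. It inverts the empirical tail copula and obtains a normal limit at rate $\sqrt k$ under three assumptions:

- the copula is elliptical everywhere, since Kendall's tau enters the estimator of $\alpha$;
- the tail copula is approached at a second-order rate $A(t)$;
- $\sqrt k\,A(k/n)\to0$.

Later work also fits the *limiting* tail copula. For elliptical models see Klüppelberg, Kuhn, and Peng (2008), Krajina (2012), and Haug, Klüppelberg, and Kuhn (2015), who assume ellipticity only for the large observations. For general parametric models, Einmahl, Krajina, and Segers (2012) require an approximation error $O(t^a)$ and $k=o(n^{2a/(1+2a)})$. Einmahl, Kiriliouk, and Segers (2018) add optimal weights and $\chi^2$-tests. The high-dimensional expansions of Bücher, Choi, Effertz, and Volgushev (2026) carry the approximation error as a bias term. Bias correction (Fougères, de Haan, and Mercadier 2015; Beirlant et al. 2016) permits larger $k$, but needs a third-order condition and still bounds the growth of $k$.

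We show that $\mathbf R$ can be estimated from the tail without paying for this approximation error. Let $\mathbf R$ be positive definite and $d\ge3$. Theorem 4.5 gives an estimator, computed from the $k$ largest ranks, with

$$\sqrt k\,(\widehat{\boldsymbol r}-\boldsymbol r)\xrightarrow{d}\mathcal N(\mathbf 0,\boldsymbol\Gamma)\qquad\text{for every }k\to\infty,\ k/n\to0,$$

whenever the copula agrees in its upper tail with an elliptical copula whose generating variable is regularly varying. Nothing is assumed about the slowly varying factor. More generally, the bias is bounded by the distance to an elliptical copula, instead of the distance to the limit. For $d=2$ we have to exclude $(\alpha,\rho)=(1,0)$ and $(4/3,0)$.

The method replaces the large ranks by unknown scores and chooses the scores and $\mathbf R$ so that the scored points are invariant under elliptical rotations. The resulting equations hold exactly at every high threshold and do not involve the generating variable. The main work is to show that they determine the scores and $\mathbf R$ stably.

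Several ingredients come from elsewhere. Rotation invariance is the basic property of elliptical laws (Cambanis, Huang, and Simons 1981). Estimating equations obtained by integration by parts were used for extremes by de Fondeville and Davison (2018). Fitting unknown scores is in the spirit of Breiman and Friedman (1985), and Derumigny and Fermanian (2022) estimate elliptical copula generators iteratively from the whole sample. Our convergence argument uses collectively compact operators (Anselone 1971).

Section 2 fixes notation, and Section 3 describes the model. Section 4 contains the estimator, its limit theorem, the test and a lower bound. Section 5 gives examples and the limitations of the result. All proofs are in Section 6.

## 2 Preliminaries

Let $d\ge2$ be fixed, and let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be iid copies of a random vector $\boldsymbol X$ with continuous margins $F_j$. Put $U_{l,j}=1-F_j(X_{l,j})$, and let $V_{l,j}$ be the rank of $X_{l,j}$ in its component, counted from the top. Always $k\to\infty$ and $k/n\to0$. We write $\boldsymbol r$ for the vector of the entries $\rho_{ij}$, $i<j$, of $\mathbf R$. A subscript $S\subset\{1,\dots,d\}$ denotes a subvector, a submatrix or a marginal measure.

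**Definition 2.1.** *For $t>0$ and $x\in(0,\infty)^S$ let*
$$\lambda_{S,t}(x)=t^{-1}P(U_{1,j}\le tx_j,\ j\in S).$$
*Its limit as $t\to0$, if it exists, is the* tail copula *of $\boldsymbol X_S$.*

Let $\boldsymbol Y=G\mathbf A\boldsymbol\Xi$ be elliptical. Here $\boldsymbol\Xi$ is uniform on a unit sphere, $\mathbf A\mathbf A^T=\mathbf R$ is a positive definite correlation matrix, and $G>0$ is independent of $\boldsymbol\Xi$ with $G\in RV_{-\alpha}$, $\alpha>0$. Its copula is denoted by $\mathcal{EC}_d(\mathbf R,G)$, and $\lambda^\circ_{S,t}$ is the function of Definition 2.1 for $\boldsymbol Y$.

We use the following standard facts; see Hult and Lindskog (2002). The components of $\boldsymbol Y$ have a common survival function $\bar H$, which is absolutely continuous, strictly decreasing and regularly varying with index $-\alpha$. The measures
$$\nu_t^\circ=t^{-1}P(\boldsymbol Y/\bar H^{-1}(t)\in\cdot\,)$$
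converge vaguely, away from the origin, to a measure $\nu$ with $\nu(x_j>1)=1$ and marginal densities
$$p_S(x)\propto(x^T\mathbf R_S^{-1}x)^{-(\alpha+|S|)/2}.\tag{2.1}$$
Let $\Lambda=\Lambda_{\alpha,\mathbf R}$ be the image of $\nu$ under $u_j=(x_j)_+^{-\alpha}\in(0,\infty]$. Its one-dimensional margins are Lebesgue measure on $(0,\infty)$, and
$$\lambda^\circ_{S,t}(x)\to\lambda_S(x):=\Lambda(u_j\le x_j,\ j\in S).$$

For $S=\{i,j\}$ we write $\lambda(x,y;\alpha,\rho_{ij})$. Let $\bar T_\beta$ be the Student survival function with $\beta$ degrees of freedom. Then (2.1) gives (compare Demarta and McNeil 2005)
$$\partial_x\lambda(x,y;\alpha,\rho)=\bar T_{\alpha+1}\big(\sigma((x/y)^{1/\alpha}-\rho)\big),\qquad\sigma^2=\frac{\alpha+1}{1-\rho^2}.\tag{2.2}$$

**Lemma 2.2.** *Let $(\alpha_m,\rho_m)$ and $(\alpha,\rho)$ lie in $(0,\infty)\times(-1,1)$. If $\lambda(\cdot\,;\alpha_m,\rho_m)\to\lambda(\cdot\,;\alpha,\rho)$ uniformly on $[0,1]^2$, then $(\alpha_m,\rho_m)\to(\alpha,\rho)$.*

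## 3 Copula structure models for the tail

We compare $\boldsymbol X$ with an elliptical vector $\boldsymbol Y$ as in Section 2. The quantities $\alpha$, $\mathbf R$ and $G$ are all unknown.

**Definition 3.1.** *We say that $\boldsymbol X$ has an* elliptical tail *with parameters $(\alpha,\mathbf R)$ if $\lambda_{S,t}\to\lambda_S$ pointwise for all $S$. Its* defect *with respect to $\boldsymbol Y$ is*
$$\Delta(t)=\max_{2\le|S|\le3}\ \sup_{x\in(0,2]^S}|\lambda_{S,t}(x)-\lambda^\circ_{S,t}(x)|.$$
*The parameters are* admissible *if $d\ge3$, or if $d=2$ and $(\alpha,\rho_{12})\notin\{(1,0),(4/3,0)\}$.*

By monotonicity the convergence is locally uniform, so $\Delta(t)\to0$. A *copula structure model for the tail* asserts that $\boldsymbol r=\boldsymbol r(\vartheta)$ for some $\vartheta\in\Theta\subset\mathbb R^p$.

**Remark 3.2.** (i) If $\boldsymbol X$ has copula $\mathcal{EC}_d(\mathbf R,G)$, then $\Delta\equiv0$. This is condition (C1) of Klüppelberg and Kuhn (2006), with $\mathbf R$ positive definite.

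(ii) We say that the copula *agrees with $\mathcal{EC}_d(\mathbf R,G)$ in the upper tail* if, for some $u_0>0$ and all $S$, the probabilities $P(U_{1,j}\le u_j,\ j\in S)$ equal those for $\boldsymbol Y$ on $(0,u_0]^S$. Then $\Delta(t)=0$ for $t\le u_0/2$.

(iii) For an exact Pareto variable $G$ we have $\lambda^\circ_{S,t}=\lambda_S$ on $(0,2]^S$ for small $t$. With this choice, $\sqrt k\,\Delta(k/n)\to0$ is the usual bias condition for estimators of the tail copula.

## 4 Methodology

### 4.1 Estimating equations

Fix a rational $\varepsilon\in(0,1)$, and round $k$ so that $\varepsilon k$ is an integer. Put
$$I=(\varepsilon,1],\qquad h_\alpha(u)=u^{-1/\alpha},\qquad b=\varepsilon^{-1/\alpha},\qquad J=[1,b].$$
For $h\in L^2(I)$ let $P_h$ be the orthogonal projection onto $\{1,h\}^\perp$.

A *block* is a triple $a=(i,j,S)$ with $i<j$, $\{i,j\}\subset S$ and $|S|\le3$. With the adjugate matrix we define
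$$q(x)=\operatorname{adj}(\mathbf R_S)\,x_S,\qquad L_a=q_j\partial_i-q_i\partial_j.$$
The vector field $L_a$ generates rotations of the ellipsoids $x^T\mathbf R_S^{-1}x=\text{const}$. On $\{x_i>y,\ x_j>y'\}$ it maps $(x_i-y)(x_j-y')$ to
$$\ell_a(x;y,y')=q_j(x)(x_j-y')-q_i(x)(x_i-y).$$
For a compact box $K=\prod_{m\in S}K_m\subset(0,\infty)^S$ put
$$g^a_{y,y',K}(x)=1\{x_S\in K,\ x_i>y,\ x_j>y'\}\,\ell_a(x;y,y').$$

**Lemma 4.1.** *Let $\nu'$ be $\nu$ or one of the measures $\nu_t^\circ$. For all measurable $h_i:I\to K_i$ and $h_j:I\to K_j$,*
$$(P_{h_i}\otimes P_{h_j})\Big[(v,w)\mapsto\int g^a_{h_i(v),h_j(w),K}\,d\nu'\Big]=0.$$

We turn this identity into equations for scores $h_1,\dots,h_d$ and correlations. Let
$$\mathbb H=L^2(I)^d\times\mathbb R^{d(d-1)/2},\qquad\mathbb H_0=\Big\{(\xi_1,\dots,\xi_d,\zeta)\in\mathbb H:\sum_j\int_I\xi_j=0\Big\},\qquad\mathbb K=\bigoplus_aL^2(I^2).$$
The constraint in $\mathbb H_0$ serves to fix the common scale of the scores.

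**Definition 4.2.** *For $\theta=(h_1,\dots,h_d,\boldsymbol r)\in\mathbb H$ and a measure $\mu$ on $(0,\infty]^d$ let*
$$M_a(\theta,\mu)(v,w)=\int_{I^S}1\{u_i\le v,\ u_j\le w\}\,\ell_a\big((h_m(u_m))_{m\in S};h_i(v),h_j(w)\big)\,\mu_S(du),$$
$$\Psi(\theta,\mu)=\big((P_{h_i}\otimes P_{h_j})M_a(\theta,\mu)\big)_a\in\mathbb K.$$

Put $\theta_{\alpha,\mathbf R}=(h_\alpha,\dots,h_\alpha,\boldsymbol r)$. Lemma 4.1 gives $\Psi(\theta_{\alpha,\mathbf R},\Lambda_{\alpha,\mathbf R})=0$. We denote the Fréchet derivative of $\Psi$ with respect to $\theta$ by $\Psi'$.

**Proposition 4.3.** *Let $(\alpha,\mathbf R)$ be admissible, and let $D$ be the restriction of $\Psi'(\theta_{\alpha,\mathbf R},\Lambda_{\alpha,\mathbf R})$ to $\mathbb H_0$. Then $\|D\eta\|\ge c\|\eta\|$ for some $c>0$ and all $\eta\in\mathbb H_0$. The left inverse*
$$B(\alpha,\mathbf R)=(D^*D)^{-1}D^*:\mathbb K\to\mathbb H_0$$
*is continuous in operator norm on the set of admissible parameters.*

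### 4.2 Copula correlation estimator based on the largest ranks

For $i<j$ let $(\widetilde\alpha_{ij},\widetilde\rho_{ij})\in(0,\infty)\times(-1,1)$ minimize, up to an error $1/k$,
$$\sup_{x,y\in[0,1]}\big|k^{-1}\#\{l:V_{l,i}\le kx,\ V_{l,j}\le ky\}-\lambda(x,y;\alpha,\rho)\big|.$$
Let $\widetilde\alpha$ be the average of the $\widetilde\alpha_{ij}$, and let $\widetilde{\mathbf R}=(\widetilde\rho_{ij})$ with unit diagonal. We use only the consistency of this pilot estimator.

Let $\Lambda_n$ be the measure that spreads mass $1/k$ uniformly over each of the $n$ cubes
$$\prod_{j=1}^d\big((V_{l,j}-1)/k,\ V_{l,j}/k\big].$$

**Definition 4.4.** *Put $\theta^{(0)}=\theta_{\widetilde\alpha,\widetilde{\mathbf R}}$ and*
$$\theta^{(s+1)}=\theta^{(s)}-B(\widetilde\alpha,\widetilde{\mathbf R})\,\Psi(\theta^{(s)},\Lambda_n).\tag{4.1}$$
*The estimator $\widehat{\boldsymbol r}$ is the correlation component of $\theta^{(N)}$, where $N=\lceil\log k\rceil$. If $\widetilde{\mathbf R}$ is not positive definite or the pilot is not admissible, we take the pilot itself.*

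The estimator depends on the data only through the censored ranks $\min(V_{l,j},k+1)$.

Let $\delta_u$ be the point mass at $u$, and let $\psi(u)$ be the correlation component of $-B(\alpha,\mathbf R)\Psi(\theta_{\alpha,\mathbf R},\delta_u)$. The function $\psi$ is bounded and vanishes unless two coordinates of $u$ lie in $I$. Define
$$\boldsymbol\Gamma(\alpha,\mathbf R)=\int\psi\psi^T\,d\Lambda_{\alpha,\mathbf R},\qquad\widehat{\boldsymbol\Gamma}=\boldsymbol\Gamma(\widetilde\alpha,\widetilde{\mathbf R}).$$
In the last case of Definition 4.4 we take $\widehat{\boldsymbol\Gamma}$ to be the identity.

**Theorem 4.5.** *Suppose that $\boldsymbol X$ has an elliptical tail with admissible parameters $(\alpha,\mathbf R)$, where $\mathbf R$ is positive definite. Let $k\to\infty$ and $k/n\to0$.*

*(i) $\widehat{\boldsymbol r}-\boldsymbol r=O_P\big(k^{-1/2}+\Delta(k/n)\big)$.*

*(ii) If $\sqrt k\,\Delta(k/n)\to0$, then*
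$$\sqrt k\,(\widehat{\boldsymbol r}-\boldsymbol r)\xrightarrow{d}\mathcal N_{d(d-1)/2}\big(\mathbf 0,\boldsymbol\Gamma(\alpha,\mathbf R)\big).$$
*In particular, this holds for every such sequence $k$ if the copula of $\boldsymbol X$ equals $\mathcal{EC}_d(\mathbf R,G)$ for some $G\in RV_{-\alpha}$, or agrees with it in the upper tail.*

*(iii) $\boldsymbol\Gamma(\alpha,\mathbf R)$ is positive definite, and $\widehat{\boldsymbol\Gamma}\xrightarrow{P}\boldsymbol\Gamma(\alpha,\mathbf R)$.*

The limit depends on $G$ only through $\alpha$. The next result shows that the rate is optimal, even for $t$-copulae with known $\alpha$.

**Proposition 4.6.** *Let $P_{\mathbf R}$ be the multivariate $t_\alpha$-distribution with positive definite correlation parameter $\mathbf R$. There is $c>0$ with the following property. If $\|\boldsymbol r_n-\boldsymbol r\|=c/\sqrt k$ and $\check{\boldsymbol r}$ is any estimator based on the censored ranks, then for large $n$*
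$$\max_{\mathbf R'\in\{\mathbf R,\mathbf R_n\}}P^n_{\mathbf R'}\big(\|\check{\boldsymbol r}-\boldsymbol r'\|\ge c/(2\sqrt k)\big)\ge1/4.$$

### 4.3 Model selection

**Corollary 4.7.** *Assume the conditions of Theorem 4.5(ii). Let $\boldsymbol r(\cdot)$ be continuous on a compact set $\Theta\subset\mathbb R^p$, and let $\vartheta_0$ be the only solution of $\boldsymbol r(\vartheta)=\boldsymbol r$. Suppose that $\vartheta_0$ is interior and that $\boldsymbol r(\cdot)$ is twice continuously differentiable near $\vartheta_0$, with Jacobian of rank $p$. Then*
$$k\min_{\vartheta\in\Theta}\,(\widehat{\boldsymbol r}-\boldsymbol r(\vartheta))^T\widehat{\boldsymbol\Gamma}^{-1}(\widehat{\boldsymbol r}-\boldsymbol r(\vartheta))\xrightarrow{d}\chi^2_{d(d-1)/2-p}.$$

Given parts (ii) and (iii) of the theorem, this is the classical result on quadratic discrepancy functions; see Browne (1984, Corollary 4.1) or Klüppelberg and Kuhn (2006, Theorem 3.7).

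## 5 The new estimator at work

**Example 5.1.** [Slow convergence to the tail copula]
Let $\boldsymbol X=\boldsymbol Y$, with admissible parameters and $P(G>s)=cs^{-\alpha}\log s$ for large $s$. Conditioning on $\boldsymbol\Xi$ gives
$$\lambda_{\{i,j\},t}(1,1)-\lambda(1,1;\alpha,\rho_{ij})\sim-\frac{\alpha\,\partial_\alpha\lambda(1,1;\alpha,\rho_{ij})}{\log(1/t)}.$$
The derivative is negative, because $\lambda(1,1;\alpha,\rho)$ is the probability of $\{\phi>\frac12\arccos\rho\}$ under the density proportional to $\cos^\alpha\phi$ on $(0,\pi/2)$.

Hence the conditions of Klüppelberg and Kuhn (2006) force $k=o(\log^2n)$, and the error rate in their theorem is slower than $1/\log n$. The results of Einmahl et al. (2012) and Fougères et al. (2015) do not apply, since the approximation error is not bounded by a power of $t$. Theorem 4.5 applies with $k=n/\log n$ and gives the rate $\sqrt{\log n/n}$.

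**Example 5.2.** [A non-elliptical centre]
Start from a $t_\alpha$-copula with admissible parameters. Replace its conditional law on $[0,1-u_0]^d$ by the comonotone law with the same margins. This increases every Kendall's tau, so the estimator $\sin(\pi\widehat\tau_{ij}/2)$ is inconsistent for $\rho_{ij}$. The upper tail is unchanged, and Theorem 4.5(ii) holds for every intermediate $k$.

**Remark 5.3.** (i) The improvement concerns the assumptions and the attainable rate. We do not claim that $\boldsymbol\Gamma$ is minimal, or that it is smaller than the covariance of earlier estimators where those apply. We have not studied finite samples.

(ii) Singular $\mathbf R$ is not covered. Neither are the two excluded points for $d=2$: at these points $D$ has a nontrivial kernel, and our proof fails.

(iii) The assumption on $G$ cannot simply be dropped. For two Gaussian copulae and $k$ growing slowly enough, the sets of the $k$ largest observations in different components are disjoint with probability tending to one. On this event the censored ranks have the same law under both copulae.

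## 6 Proofs

We write $h=h_\alpha$, $P=P_h$ and $\theta_0=\theta_{\alpha,\mathbf R}$. Constants $C$ do not depend on $n$.

**Proof of Lemma 2.2:** Denote the right-hand side of (2.2) by $\pi(z)$, where $z=x/y$, and let $\pi_m$ correspond to $(\alpha_m,\rho_m)$. The functions $\lambda$ are concave in $x$, so $\pi_m(z)\to\pi(z)$ for all $z>0$.

Pass to a subsequence with $\alpha_m\to\alpha'\in[0,\infty]$, and let $\bar T_\infty$ be the normal survival function. Then
$$f_m(z):=\sigma_m(z^{1/\alpha_m}-\rho_m)\to f(z):=\bar T_{\alpha'+1}^{-1}(\pi(z)).$$
The limit is finite, strictly increasing and bounded below, since $\pi(0+)<1$. For $z\ne1$,
$$\frac{f_m(z^2)-f_m(z)}{f_m(z)-f_m(1)}=z^{1/\alpha_m}.$$
This excludes $\alpha'=0$. If $\alpha'=\infty$, then $f(z^2)-f(1)=2(f(z)-f(1))$, which is impossible for $z<1$ because $f$ is bounded below. Since $f_m(2)-f_m(1)$ is bounded, so is $\sigma_m$. Hence all limit points of $(\alpha_m,\rho_m)$ lie in $(0,\infty)\times(-1,1)$, and they yield the function $\pi$.

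Finally, $\pi(0+)-\pi(z)\asymp z^{1/\alpha}$ as $z\to0$ determines $\alpha$, and then $\pi(1)$ determines $\rho$. ∎

**Proof of Lemma 4.1:** Take $c_1\perp\{1,h_i\}$ and $c_2\perp\{1,h_j\}$ in $L^2(I)$, and put
$$f_1(x)=\int_Ic_1(v)(x-h_i(v))_+\,dv,\qquad f_2(x)=\int_Ic_2(w)(x-h_j(w))_+\,dw.$$
These functions are Lipschitz. By the orthogonality they vanish outside $K_i$ and $K_j$, respectively. Let $f(x)=f_1(x_i)f_2(x_j)$, multiplied by $1\{x_m\in K_m\}$ if $S$ has a third element $m$. By Fubini's theorem, the inner product of the bracket in the lemma with $c_1\otimes c_2$ equals $\int L_af\,d\nu'_S$.

The flow of $L_a$ is linear, preserves $x^T\mathbf R_S^{-1}x$, and fixes the third coordinate. It therefore preserves $\nu'_S$. The difference quotients of $f$ along the flow are bounded and supported in a compact subset of $(0,\infty)^S$. They converge to $L_af$ almost everywhere, because the one-dimensional margins of $\nu'$ are absolutely continuous. Thus $\int L_af\,d\nu'_S=0$. The products $c_1\otimes c_2$ span a dense subspace of the range of $P_{h_i}\otimes P_{h_j}$, which proves the claim. ∎

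We need two auxiliary results. Let $\mathcal M$ be the set of measures whose one-dimensional margins on $I$ are bounded by Lebesgue measure. It contains $\Lambda_n$ and all $\Lambda_{\alpha,\mathbf R}$.

**Lemma 6.1.** *(i) On a ball around $\theta_0$ in $\mathbb H$, the map $\Psi(\cdot,\mu)$ is twice continuously differentiable, with derivatives bounded uniformly in $\mu\in\mathcal M$.*

*(ii) We can write $\Psi'(\theta_0,\mu)=\mathcal N(\mu)+\mathcal C(\mu)$, where $\{\mathcal C(\mu)\eta:\mu\in\mathcal M,\ \|\eta\|\le1\}$ is relatively compact. If $\mu_n\in\mathcal M$ and $\mu_{n,S}\to\Lambda_S$ weakly on $I^S$ for all $|S|\le3$, then $\|\mathcal N(\mu_n)-\mathcal N(\Lambda)\|\to0$ and $\mathcal C(\mu_n)\eta\to\mathcal C(\Lambda)\eta$ for every $\eta$.*

**Proof:** (i) The function $M_a$ is a polynomial in $\boldsymbol r$ whose coefficients are sums of terms
$$\int\chi\,h_m(u_m)h_{m'}(u_{m'})\,d\mu_S,\qquad h_i(v)\int\chi\,h_m(u_m)\,d\mu_S,\qquad h_j(w)\int\chi\,h_m(u_m)\,d\mu_S,$$
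where $\chi=1\{u\in I^S,\ u_i\le v,\ u_j\le w\}$. By the Cauchy–Schwarz inequality and the bound on the margins, these are bilinear maps into $L^2(I^2)$ of norm at most one. The map $h_i\mapsto P_{h_i}$ is smooth away from the constant functions.

(ii) Let $\eta=(\xi,\zeta)$ and $x=(h(u_m))_{m\in S}$, and let $P'[\xi]$ be the derivative of $P_h$ in the direction $\xi$. Differentiating the projections and the arguments $h_i(v),h_j(w)$ gives
$$(\mathcal N(\mu)\eta)_a=\big(P'[\xi_i]\otimes P+P\otimes P'[\xi_j]\big)M_a(\theta_0,\mu)+(P\otimes P)\big[\xi_i(v)\beta_i(v,w)-\xi_j(w)\beta_j(v,w)\big],\tag{6.1}$$
where $\beta_m=\int\chi\,q_m(x)\,d\mu_S$. The functions $M_a(\theta_0,\mu_n)$ and $\beta_m$ are uniformly Lipschitz and converge pointwise, hence uniformly. This proves the statement on $\mathcal N$.

The remaining part $(\mathcal C(\mu)\eta)_a$ is $P\otimes P$ applied to
$$(v,w)\mapsto\int\chi\,\Big(\sum_{m\in S}\xi_m(u_m)\partial_m+\zeta\cdot\nabla_{\boldsymbol r}\Big)\ell_a(x;h(v),h(w))\,d\mu_S.$$
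We have $\int1\{u\in I^S,\ v<u_i\le v'\}|\xi_m(u_m)|\,d\mu_S\le|v'-v|^{1/2}\|\xi_m\|$, and likewise for $u_j$. So this function is bounded and Hölder continuous of order $1/2$, with constants $C\|\eta\|$. The Arzelà–Ascoli theorem gives the compactness. Convergence follows from weak convergence when the $\xi_m$ are continuous on the closure of $I$, and then for all $\eta$ by density. ∎

**Lemma 6.2.** *For admissible parameters, the kernel of $\Psi'(\theta_0,\Lambda)$ is spanned by $(h,\dots,h,0)$.*

**Proof:** This vector lies in the kernel, because multiplying all scores by $c>0$ multiplies $\Psi$ by $c^2$. Conversely, let $\eta=(\xi,\zeta)$ be in the kernel.

*Step 1: a weak equation.* Regard $\xi_m$ as a function of $x_m=h(u_m)\in J$. Let $f=f_1(x_i)f_2(x_j)$, where $f_1,f_2$ are smooth with compact support in the interior of $J$. We claim that
$$\int_{J^S}\Big(\sum_{m\in S}\xi_m(x_m)\partial_m+\zeta\cdot\nabla_{\boldsymbol r}\Big)(L_af)\;p_S\,dx=0.\tag{6.2}$$

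To see this, first take any direction $\eta$ with smooth $\xi_m$. For small $\tau$ the scores $h_m^\tau=h+\tau\xi_m$ are strictly decreasing in $u$. The function $c_1^\tau=f_1''(h_i^\tau)\,|(h_i^\tau)'|$ is orthogonal to $1$ and $h_i^\tau$. With the analogous $c_2^\tau$ we get
$$\langle\Psi_a(\theta_0+\tau\eta,\Lambda),c_1^\tau\otimes c_2^\tau\rangle=\int_{I^S}(L_af)\big((h_m^\tau(u_m))_m\big)\,\Lambda_S(du),$$
where $L_a$ is formed with $\boldsymbol r+\tau\zeta$. Differentiate at $\tau=0$ and use $\Psi(\theta_0,\Lambda)=0$. This shows that the left-hand side of (6.2) equals $\langle\Psi_a'(\theta_0,\Lambda)\eta,c_1^0\otimes c_2^0\rangle$. Both expressions are continuous in $\eta\in\mathbb H$, so the claim follows.

*Step 2: pairs.* Let $S=\{i,j\}$, $(x,y)=(x_i,x_j)$, $\rho=\rho_{ij}$ and $\beta=\alpha+2>2$. Then
$$Q=x^2-2\rho xy+y^2,\qquad p_S\propto Q^{-\beta/2},\qquad L=(y-\rho x)\partial_x-(x-\rho y)\partial_y.$$
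The fields $L$ and $\partial_\rho L=-x\partial_x+y\partial_y$ are divergence free, and $LQ=0$. Integration by parts in (6.2) gives, in the sense of distributions,
$$L\big[\partial_x(\xi_ip_S)+\partial_y(\xi_jp_S)\big]+\zeta_{ij}\,\beta\,(y^2-x^2)\,p_S/Q=0.$$
After multiplication by $Q/p_S$ this becomes
$$T[\xi_i](x,y)-T[\xi_j](y,x)+\zeta_{ij}\,\beta\,(y^2-x^2)=0,\tag{6.3}$$
where
$$T[\xi](x,y)=Q\,(y-\rho x)\,\xi''(x)-\beta(y-\rho x)(x-\rho y)\,\xi'(x)-\beta(1-\rho^2)\,y\,\xi(x).$$
The expression $T[\xi]$ is cubic in $y$ with leading coefficient $\xi''(x)$. Applying $\partial_x^4\partial_y^3$ to (6.3) therefore gives $\xi_i^{(6)}=0$, and by symmetry $\xi_j^{(6)}=0$. Write $\xi_i=\sum_{s=0}^5a_sx^s$ and $\xi_j=\sum_{s=0}^5b_sy^s$. We compute
$$T[x^s]=c_3x^{s-2}y^3+c_2x^{s-1}y^2+c_1x^sy+c_0x^{s+1},$$
with
$$c_3=s(s-1),\qquad c_2=\rho s(\beta-3s+3),\qquad c_0=\rho s(\beta-s+1),$$
$$c_1=s(s-1)-\beta(s+1)+\rho^2(s-1)(2s-\beta).$$
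These polynomials are homogeneous of different degrees, so (6.3) splits according to $s$.

For $s=0$ it reads $a_0y=b_0x$, so $a_0=b_0=0$. For $s=1$ it reads
$$(a_1-b_1)(\rho x^2-2xy+\rho y^2)+\zeta_{ij}(y^2-x^2)=0,$$
so $a_1=b_1$ and $\zeta_{ij}=0$.

For $s\ge2$ we have $T[x^s]\ne0$. A solution $(a_s,b_s)\ne0$ then requires $b_s=\omega a_s$ and $T[x^s](x,y)=\omega T[x^s](y,x)$ with $\omega=\pm1$. We examine the four cases.

- $s=2$. We need $c_3=\omega c_0$ and $c_1=\omega c_2$. The first equation gives $\kappa:=\omega\rho=1/(\beta-1)\in(0,1)$. The second reduces to $(1+\kappa)(1-\kappa^2)=0$, which is impossible.
- $s=3$. We need $c_0=0$, so $\rho=0$. Then $c_1=\omega c_3$ reads $6-4\beta=6\omega$, so $\omega=-1$ and $\alpha=1$.
- $s=4$. We need $c_0=c_1=0$ and $c_2=12\omega$. The conditions on $c_0$ and $c_2$ give $\beta=3$ and $\rho^2=1/4$. Then $c_1=3/4$, a contradiction.
- $s=5$. We need $c_0=c_1=c_2=0$ and $\omega=1$. This gives $\rho=0$ and $\beta=10/3$, that is, $\alpha=4/3$.

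This proves the lemma for $d=2$.

*Step 3: $d\ge3$.* By Step 2, $\zeta=0$, and after subtracting a multiple of $(h,\dots,h,0)$ we have $\xi_j=e_jx^3+e'x^5$. Here $e_i=-e_j$ for all $i\ne j$, so all $e_j$ vanish. Moreover, $e'\ne0$ is possible only if $\alpha=4/3$ and $\mathbf R$ is the identity.

In that case we use (6.2) for the block $(1,2,\{1,2,3\})$, where $L_a=y\partial_x-x\partial_y$ and $Q=x^2+y^2$. Integrating out $x_3$ replaces $p_S$ by a multiple of
$$\bar p(Q)=\int_J(Q+x_3^2)^{-13/6}\,dx_3.$$
If $e'\ne0$, then
$$0=L_a\big[\partial_x(x^5\bar p)+\partial_y(y^5\bar p)\big]=-\big(10\bar p+6Q\bar p'\big)\,L_a(x^2y^2).$$
Thus $\bar p$ is a multiple of $Q^{-5/3}$ on an interval, and by analyticity on $(0,\infty)$. But $\bar p$ is positive and bounded near $0$. Hence $e'=0$. ∎

**Proof of Proposition 4.3:** We first compute $\mathcal N(\Lambda)$ for a block with $S=\{i,j\}$. Let $\Phi=Qp_S/\alpha$, so that $\partial_i\Phi=-q_ip_S$ and $\partial_j\Phi=-q_jp_S$. Put $\gamma(x,y)=\int_y^b\Phi(x,y')\,dy'$. Integration by parts gives
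$$M_a(\theta_0,\Lambda)(v,w)=(b-h(v))\,\gamma(b,h(w))-(b-h(w))\,\gamma(b,h(v)),$$
$$\beta_i=\gamma(h(v),h(w))-\gamma(b,h(w)),\qquad\beta_j=\gamma(h(w),h(v))-\gamma(b,h(v)).$$
Since $P'[\xi]1=0$ and $P'[\xi]h=-P\xi$, formula (6.1) becomes
$$(\mathcal N(\Lambda)\eta)_a=(P\otimes P)\big[\xi_i(v)\gamma(h(v),h(w))-\xi_j(w)\gamma(h(w),h(v))\big].$$

Put $\bar\gamma(v,\cdot)=P[\gamma(h(v),h(\cdot))]$. This kernel is continuous on the closure of $I^2$. The function $\gamma(x,\cdot)$ is not affine for any $x\in J$, because $\partial_y^2\gamma=(y-\rho x)p_S$. Hence $\inf_v\|\bar\gamma(v,\cdot)\|^2=:c_*>0$. As $\mathrm{Id}-P$ has rank two and $\mathcal C(\Lambda)$ is compact,
$$(D\eta)_a=\xi_i(v)\bar\gamma(v,w)-\xi_j(w)\bar\gamma(w,v)+(\text{a compact operator applied to }\eta).\tag{6.4}$$

Suppose now that $\eta_m\in\mathbb H_0$, $\|\eta_m\|=1$ and $D\eta_m\to0$. Every weak limit point lies in $\mathbb H_0$ and in the kernel, so it is zero by Lemma 6.2. Thus $\eta_m\to0$ weakly, and $\zeta_m\to0$. The compact term in (6.4) tends to zero. So does the inner product of the first two terms, since $\bar\gamma(v,w)\bar\gamma(w,v)$ is a Hilbert–Schmidt kernel. Therefore
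$$\|(D\eta_m)_a\|^2\ge c_*\big(\|\xi_{m,i}\|^2+\|\xi_{m,j}\|^2\big)-o(1).$$
This holds for all pairs, so $\|\eta_m\|\to0$, a contradiction.

Finally, $\theta_{\alpha,\mathbf R}$ is continuous in $(\alpha,\mathbf R)$, and the densities of the margins of $\Lambda_{\alpha,\mathbf R}$ on $I^S$ are continuous in $(\alpha,\mathbf R)$ in the supremum norm. Since $\Psi$ is linear in $\mu$, the bounds in the proof of Lemma 6.1(i) show that $D$ is continuous in operator norm. Hence so is $B$. ∎

**Proof of Theorem 4.5:** Write $t=k/n$, $B=B(\alpha,\mathbf R)$ and $\widetilde B=B(\widetilde\alpha,\widetilde{\mathbf R})$.

*Step 1: consistency and latent scores.* By Chebyshev's inequality and monotonicity,
$$k^{-1}\#\{l:U_{l,m}\le tx_m,\ m\in S\}\xrightarrow{P}\lambda_S(x)$$
locally uniformly. In particular, the $\lceil ku\rceil$-th smallest of $U_{1,m},\dots,U_{n,m}$, divided by $t$, tends to $u$ uniformly on $(0,1]$ in probability. It follows that the empirical tail copulae are uniformly consistent, and that $\Lambda_{n,S}\to\Lambda_S$ weakly on $I^S$ in probability. By Lemma 2.2 the pilot is consistent. The admissible set is open, so Proposition 4.3 gives $\|\widetilde B-B\|\xrightarrow{P}0$.

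Define the unobserved variables $Z_{l,m}=\bar H^{-1}(U_{l,m})/\bar H^{-1}(t)$. Let $h_m^*(u)$ be the $\lceil ku\rceil$-th largest of $Z_{1,m},\dots,Z_{n,m}$. Regular variation gives $\sup_I|h_m^*-h|\xrightarrow{P}0$. Put
$$\theta^*=(c_nh_1^*,\dots,c_nh_d^*,\boldsymbol r),$$
where $c_n$ is chosen so that $\theta^{(0)}-\theta^*\in\mathbb H_0$. Then $c_n\xrightarrow{P}1$, and both $\theta^*$ and $\theta^{(0)}$ tend to $\theta_0$ in probability.

*Step 2: the residual at $\theta^*$.* Let
$$\nu_n=k^{-1}\sum_l\delta_{\boldsymbol Z_l},\qquad\bar\nu_n=E\nu_n,\qquad K^*=\prod_{m\in S}[h_m^*(1),h_m^*(\varepsilon+)].$$
The $S$-projection of the cube of observation $l$ lies in $I^S$ if $\boldsymbol Z_{l,S}\in K^*$, and is disjoint from $I^S$ otherwise. In the first case $h_m^*(u_m)=Z_{l,m}$ on the cube for $m\in S$. At most two cubes are cut by the conditions $u_i\le v$ and $u_j\le w$. Hence, uniformly in $(v,w)$,
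$$M_a(\theta^*,\Lambda_n)(v,w)=c_n^2\,\nu_n(g^*_{v,w})+O_P(1/k),\qquad g^*_{v,w}:=g^a_{h_i^*(v),h_j^*(w),K^*}.\tag{6.5}$$
We decompose
$$\nu_n=(\nu_n-\bar\nu_n)+(\bar\nu_n-\nu_t^\circ)+\nu_t^\circ.$$
By Lemma 4.1, the contribution of $\nu_t^\circ$ is annihilated *exactly* by $P_{h_i^*}\otimes P_{h_j^*}$. This is why no second-order condition is needed.

Let $J'=[2^{-1/(2\alpha)},2b]$. With probability tending to one, all thresholds and endpoints in (6.5) lie in $J'$. For $x\in J'$ and large $n$ we have $\bar H(x\bar H^{-1}(t))\le2t$. By inclusion–exclusion, $\bar\nu_{n,S}$ and $\nu^\circ_{t,S}$ therefore differ by at most $8\Delta(t)$ on every box in $(J')^S$. The identity $x^e=\int_0^\infty es^{e-1}1\{x>s\}\,ds$, $e\ge1$, represents $g^*_{v,w}$ as a signed mixture of indicators of such boxes, with bounded total weight. Thus
$$\sup_{v,w}|(\bar\nu_n-\nu_t^\circ)(g^*_{v,w})|=O_P(\Delta(t)).$$

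For the stochastic term, consider $\sqrt k(\nu_n-\bar\nu_n)(g^a_{y,y',K})$, indexed by $y$, $y'$ and the endpoints of $K$, all in $J'$. This is the empirical process of the functions $t^{-1/2}g^a_{y,y',K}(\boldsymbol Z_1)$. We check the conditions of the central limit theorem for changing classes (van der Vaart 1998, Theorem 19.28).

- The functions $g^a_{y,y',K}$ are box indicators times polynomials of fixed degree with bounded coefficients. So the uniform covering numbers are polynomial, uniformly in $n$.
- The envelope $Ct^{-1/2}1\{U_{1,i}\le2t\}$ has bounded second moment and is $o(\sqrt n)$, so the Lindeberg condition holds.
- The squared $L^2$-distance between two of the functions is at most $C$ times the distance of their indices plus $o(1)$, uniformly.
- The covariances converge, since $\bar\nu_{n,S}\to\nu_S$ weakly on $(J')^S$.

The process therefore converges weakly in the supremum norm to a Gaussian process with uniformly continuous paths. So we may replace the random indices in (6.5) by their limits. Also $P_{h_m^*}\to P$ in operator norm, in probability. With $\boldsymbol W_l=((Z_{l,m})_+^{-\alpha})_m$ and $\varphi(u)=\Psi(\theta_0,\delta_u)$ we obtain
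$$\sqrt k\,\Psi(\theta^*,\Lambda_n)=\mathbb G_n+O_P(\sqrt k\,\Delta(t))+o_P(1),\qquad\mathbb G_n=k^{-1/2}\sum_{l=1}^n\big(\varphi(\boldsymbol W_l)-E\varphi(\boldsymbol W_l)\big),\tag{6.6}$$
and the sequence $\mathbb G_n$ is tight in $\mathbb K$.

*Step 3: the iteration.* Put $e_s=\theta^{(s)}-\theta^*\in\mathbb H_0$ and
$$z_n=\widetilde B\,\Psi(\theta^*,\Lambda_n),\qquad E_n=\mathrm{Id}-\widetilde B\,\Psi'(\theta^*,\Lambda_n)\quad\text{on }\mathbb H_0.$$
By (6.6), $\|z_n\|=O_P(k^{-1/2}+\Delta(t))$. Since $BD=\mathrm{Id}$, Lemma 6.1 and Step 1 give, in operator norm,
$$E_n=-B\big(\mathcal C(\Lambda_n)-\mathcal C(\Lambda)\big)+o_P(1).$$
The first term is uniformly bounded and tends to zero on each fixed vector, hence uniformly on compact sets. It also maps the unit ball into a fixed compact set. Consequently
$$\sup_{\eta\in\mathcal K}\|E_n\eta\|\xrightarrow{P}0\ \text{ for every compact }\mathcal K,\qquad\|E_n^2\|\xrightarrow{P}0.\tag{6.7}$$
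The norm $\|E_n\|$ need not be small, so we combine two steps of (4.1).

We work on an event, of probability tending to one, on which $\|E_n\|$ and $\|\widetilde B\|$ are bounded by a constant and $\|E_n^2\|\le1/16$. As long as $\|e_s\|+\|z_n\|$ is below a small constant, Lemma 6.1(i) yields
$$e_{s+1}=E_ne_s-z_n+O(\|e_s\|^2),$$
$$e_{s+2}=E_n^2e_s-z_n-E_nz_n+O\big((\|e_s\|+\|z_n\|)^2\big).\tag{6.8}$$
Decreasing that constant if necessary, we get $\|e_{s+2}\|\le\|e_s\|/8+C\|z_n\|$. Now $e_0$, $e_1$ and $z_n$ tend to zero in probability. By induction, with probability tending to one the smallness condition persists for all $s$, and
$$\|e_s\|\le C\,8^{-s/2}+C\|z_n\|.$$
For $s\ge N-2$ the first term is $O(1/k)$. This proves (i).

*Step 4: the limit law.* Let $\sqrt k\,\Delta(t)\to0$. Then $\sqrt k\,z_n=B\mathbb G_n+o_P(1)$, where $B\mathbb G_n$ is tight. By (6.7), $\sqrt k\,E_nz_n=o_P(1)$ and $\sqrt k\,E_n^2e_{N-2}=o_P(1)$. So (6.8) with $s=N-2$ gives $\sqrt k\,e_N=-B\mathbb G_n+o_P(1)$. The correlation component of this relation is
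$$\sqrt k\,(\widehat{\boldsymbol r}-\boldsymbol r)=k^{-1/2}\sum_{l=1}^n\big(\psi(\boldsymbol W_l)-E\psi(\boldsymbol W_l)\big)+o_P(1).$$
The function $\psi$ is a finite sum of bounded functions, each depending only on some $u_S$, vanishing outside $I^S$ and continuous on $I^S$. The entries of $\psi\psi^T$ have the same form, with larger sets $S$. By Definition 3.1 and regular variation of $\bar H$, we have $t^{-1}P(\boldsymbol W_{1,S}\in\cdot\,)\to\Lambda_S$ weakly on $I^S$ for every $S$. Hence
$$t^{-1}E\psi(\boldsymbol W_1)\psi(\boldsymbol W_1)^T\to\boldsymbol\Gamma,\qquad E\psi(\boldsymbol W_1)=O(t).$$
The Lindeberg–Feller theorem gives the normal limit. The last statement of (ii) follows from Remark 3.2.

*Step 5: the covariance.* The operator $B$, the function $\varphi$ and the densities on the cubes $I^S$ are continuous in $(\alpha,\mathbf R)$, and are locally bounded. So $\boldsymbol\Gamma$ is continuous, and $\widehat{\boldsymbol\Gamma}$ is consistent.

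For $\mathbf R'$ near $\mathbf R$, expand the identity $\Psi(\theta_{\alpha,\mathbf R'},\Lambda_{\alpha,\mathbf R'})=0$ in its first argument. Using the continuity established in the proof of Proposition 4.3, we get
$$\Psi(\theta_0,\Lambda_{\alpha,\mathbf R'})=-D(0,\boldsymbol r'-\boldsymbol r)+o(\|\boldsymbol r'-\boldsymbol r\|).$$
Applying $-B$ gives
$$\int\psi\,d\Lambda_{\alpha,\mathbf R'}=\boldsymbol r'-\boldsymbol r+o(\|\boldsymbol r'-\boldsymbol r\|).$$
If $\boldsymbol c^T\boldsymbol\Gamma\boldsymbol c=0$, then $\boldsymbol c^T\psi=0$ almost everywhere under $\Lambda$. By (2.1) the same holds under $\Lambda_{\alpha,\mathbf R'}$. The last display then forces $\boldsymbol c=\mathbf 0$. This proves (iii). ∎

**Proof of Proposition 4.6:** Let $x_n$ be the $(1-2k/n)$-quantile of the univariate $t_\alpha$-distribution. With probability tending to one, every component has at least $k$ observations above $x_n$. On this event the censored ranks are a function of the vectors $\boldsymbol X_l1\{\max_jX_{l,j}>x_n\}$.

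The gradient of the multivariate $t_\alpha$ log-density with respect to $\boldsymbol r$ is bounded in $x$, locally uniformly in $\boldsymbol r$. The two densities therefore have ratio $1+O(c/\sqrt k)$, uniformly in $x$. The exceedance set has probability at most $2dk/n$. So the squared Hellinger distance between the two laws of one such vector is at most $C(k/n)(c^2/k)$, and for the whole sample it is at most $Cc^2$.

For small $c$ and large $n$, the two laws of the censored ranks are thus at total variation distance at most $1/2$. The events $\{\|\check{\boldsymbol r}-\boldsymbol r'\|<c/(2\sqrt k)\}$ for the two values of $\boldsymbol r'$ are disjoint. Hence the two error probabilities sum to at least $1/2$. ∎
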